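# PROXIMAL POINT METHODS FOR VARIATIONAL INEQUALITIES IN HILBERT SPACES – SHARP CONDITIONS ON UNBOUNDED REGULARIZATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Tichatschke proved convergence of a proximal method with a Bregman regularizer and successively approximated data, assuming that the regularization parameters $\chi_k$ are bounded. We determine how far this bound can be relaxed. For unbounded parameters we require a strongly convex regularizer and a square-summability property of the approximation. All weak limit points are then solutions, once a set of indices with finite $\sum\chi_k^{-2}$ is discarded. Suppose also that the gradient of the regularizer is weakly continuous and that every solution is approximated at a summable rate. Then the whole sequence converges weakly under $\sum\chi_k^{-1}=\infty$ for uniformly paramonotone approximating operators, including subdifferentials, and under a gap condition for general monotone operators. Neither condition can be weakened. We also show that, with summable errors admitted, the Brézis–Lions theorem fails for non-quadratic regularizers.

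*Key words and phrases.* Variational inequalities, monotone operators, proximal point methods, Bregman distances, successive approximation.

## 1. INTRODUCTION

Throughout, $X$ is a real Hilbert space identified with its dual, $K\subset X$ is closed and convex, and $\mathcal Q:X\to2^X$ is maximal monotone. The problem to be solved is

$$
\text{(P)}\qquad \text{find } x^*\in K \text{ and } q\in\mathcal Q(x^*) \text{ with } \langle q,x-x^*\rangle\ge0\quad\forall x\in K .
$$

KAPLAN and TICHATSCHKE [11] extended the method of MARTINET [14] and ROCKAFELLAR [16] to a *generalized proximal point method* (GPP-method). Its $k$-th step uses approximations $\mathcal Q^k,K^k$ of the data and the regularizing term $\chi_k(\nabla h(x)-\nabla h(x^k))$. Their main result, [11, Theorem 1], states that all weak limit points solve (P), and gives conditions for weak and strong convergence. It assumes $\sup\chi_k<\infty$, that is, step sizes $1/\chi_k$ bounded away from zero.

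The results on this hypothesis that are known to us fall into three groups.

- *Fixed data, $h=\frac12\|\cdot\|^2$.* By BRÉZIS and LIONS [6], $\sum\chi_k^{-2}=\infty$ suffices for maximal monotone operators, and $\sum\chi_k^{-1}=\infty$ suffices for subdifferentials. Summable perturbations of the steps are harmless (cf. [2]).
- *Fixed data, non-quadratic $h$.* For convex minimization, the condition $\sum\chi_k^{-1}=\infty$ is used in [10]. For monotone operators the bound on $\chi_k$ is retained (cf. [8], [9], [12]).
- *Data converging only pointwise.* Here convergence of the whole sequence or trajectory is obtained, even for minimization, under an additional hypothesis: step sizes bounded below, compactness, or control of the variation of the data in time (cf. [13], [4], [3]).

The proofs for small steps with fixed data rest on the decrease of the residual or of the objective value. Neither quantity need decrease in the GPP-method.

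The aim of this paper is to find the exact conditions on $\{\chi_k\}$ for that method. One of them is the gap condition

$$
\text{(G)}\qquad
\begin{array}{l}
\text{there are }\bar\chi,T<\infty\text{ such that }\chi_k\le\bar\chi\text{ infinitely often, and}\\
\sum_{k\in J}\chi_k^{-1}\le T\text{ for each block }J\text{ of consecutive indices with }\chi_k>\bar\chi .
\end{array}
$$

We work under the assumptions of Section 2. For bounded $\chi_k$ they follow from those of [11]. For unbounded $\chi_k$ they require a strongly convex $h$ and two square-summability conditions on the approximation. Together with the hypotheses that [11] uses for convergence of the whole sequence, they yield the following.

| Operators $\mathcal Q^k$ | Parameters | Weak convergence to a solution |
|---|---|---|
| uniformly paramonotone, e.g. subdifferentials | $\sum\chi_k^{-1}=\infty$ | whole sequence |
| monotone | $\sum\chi_k^{-2}=\infty$ | outside a set $E$ with $\sum_E\chi_k^{-2}<\infty$ |
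| monotone | (G) | whole sequence |

In each row, every parameter sequence violating the condition admits a counterexample. If $\inf\chi_k>0$, then (G) is necessary even for a fixed bounded skew operator and a nearly quadratic $h$. Thus for $\chi_k=\sqrt k$ the Brézis–Lions theorem, in its form with summable errors, does not extend to non-quadratic regularizers.

Section 2 describes the method and the assumptions. Convergence is proved in Section 3 and sharpness in Section 4. Section 5 applies the same argument to penalty approximations. The Appendix constructs the non-quadratic counterexample.

## 2. GENERALIZED PROXIMAL POINT METHOD

Let $\mathcal N_K$ be the normal cone operator of $K$ and $X^*$ the solution set of (P).

**Assumption 1.** (i) The set $\mathcal D=K\cap D(\mathcal Q)$ is convex; (ii) $\mathcal Q+\mathcal N_K$ is maximal monotone; (iii) $X^*\neq\emptyset$.

Let $K^k$ be closed convex sets and $\mathcal Q^k$ monotone operators. Let $h$ be convex and Gâteaux differentiable on a set $\hat K$ containing $K$ and all $K^k$. For arbitrary $\chi_k>0$ put

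$$
\lambda_k=1/\chi_k,\qquad t_k=\sum_{j<k}\lambda_j,\qquad D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .
$$

**GPP-method** [11]. Starting from $x^1\in\hat K$, find $x^{k+1}\in K^k$ and $q^k\in\mathcal Q^k(x^{k+1})$ with

$$
\langle q^k+\chi_k(\nabla h(x^{k+1})-\nabla h(x^k)),\,x-x^{k+1}\rangle\ge-\delta_k\|x-x^{k+1}\|\quad\forall x\in K^k. \tag{2.1}
$$

The non-negative controlling sequences always satisfy

$$
\delta_k,\varphi_k,\sigma_k\to0,\qquad \sum_k\frac{\delta_k+\varphi_k+\sigma_k}{\chi_k}<\infty . \tag{2.2}
$$

We call $z\in X^*$ *regular* if there are $q^*\in\mathcal Q(z)$ with $\langle q^*,x-z\rangle\ge0$ on $K$, a constant $c$ and, for large $k$, elements $w^k\in K^k$, $p^k\in\mathcal Q^k(w^k)$ such that

$$
\begin{gathered}
\|w^k-z\|\le c\varphi_k,\qquad \|p^k-q^*\|\le c\sigma_k,\\
\langle q^*,z-v\rangle\le c\varphi_k(1+\|v-z\|^2)\quad\forall v\in K^k\cap D(\mathcal Q^k),
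\end{gathered}\tag{2.3}
$$

$$
\sum_k\|w^k-z\|^2<\infty. \tag{2.4}
$$

**Assumption 2.**

(i) $\nabla h$ is Lipschitz continuous on $\hat K$.

(ii) There is a bounded, symmetric, monotone linear operator $\mathcal B$ such that, with $b(x)=\langle\mathcal Bx,x\rangle$,
$$\langle q-q',x-x'\rangle\ge b(x-x')\qquad\forall k,\ x,x'\in K^k,\ q\in\mathcal Q^k(x),\ q'\in\mathcal Q^k(x').$$

(iii) There are $m>0$ and $\tilde\chi\ge0$ with $2\tilde\chi\chi_k\le1$ for all $k$ and
$$\tfrac12\tilde\chi\, b(x-y)+D_h(x,y)\ge m\|x-y\|^2\qquad\forall x,y\in\hat K .$$

(iv) Each $y\in\mathcal D$ has a non-empty compact set $\Lambda(y)\subset\mathcal Q(y)$ with the following property. For every $\varepsilon>0$ there are $\tilde y\in X$ and, for large $k$, elements $y^k\in K^k$, $s^k\in\mathcal Q^k(y^k)$ such that
$$\|\tilde y-y\|\le\varepsilon,\qquad\|y^k-y\|\le\varepsilon,\qquad \operatorname{dist}(s^k,\Lambda(y))\le\varepsilon,$$
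$$\sum_k\max\{0,\|y^k-\tilde y\|^2-\varepsilon\lambda_k\}<\infty. \tag{2.5}$$

(v) At least one solution is regular.

(vi) All weak limit points of sequences $v^k\in K^k\cap D(\mathcal Q^k)$ lie in $\mathcal D$.

As in [11], convergence of the whole sequence will also use the following property, understood along arbitrary subsequences:

$$
v^k\in K^k,\ v^k\rightharpoonup v\quad\Longrightarrow\quad\nabla h(v^k)\rightharpoonup\nabla h(v). \tag{2.6}
$$

Finally, we call the family $\{\mathcal Q^k\}$ *uniformly paramonotone* if for each $R>0$ there is a non-decreasing function $\vartheta\ge0$ with $\vartheta(0+)=0$ such that

$$
\langle q_1-q_2,u_2-u_3\rangle\le\vartheta\big(\langle q_1-q_3,u_1-u_3\rangle\big) \tag{2.7}
$$

for all $k$, all $u_i\in K^k$ with $\|u_i\|\le R$, and all $q_i\in\mathcal Q^k(u_i)$.

Some comments on these conditions follow.

- For bounded $\chi_k$, Assumptions 1 and 2 are implied by those of [11], with (2-v) of [11] read with norm convergence. Indeed, (2.3) follows from (2-vi) and (2-vii) there, (2.4) follows from (2.2) and (2.3), and (2.5) holds with $\tilde y=y$. The hemi-boundedness assumed in [11] is not needed.
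- For unbounded $\chi_k$, condition (iii) forces $\tilde\chi=0$. So weak regularization is covered only for bounded parameters.
- For arbitrary $\chi_k$, condition (iv) holds if $\mathcal Q^k=\mathcal Q$ and $K^k\supset K$. It also holds if $\mathcal Q^k=\mathcal Q$ is single-valued and continuous and the $K^k$ increase to a dense subset of $K$. In both cases one takes $y^k=\tilde y$.
- For subdifferentials, (2.7) with $\vartheta(t)=t$ is 3-cyclic monotonicity. With $\vartheta(t)=at$ it is angle-boundedness [5]. For operators cocoercive with constant $c$, the left side is at most $\langle q_1-q_3,u_2-u_3\rangle$, so $\vartheta(t)=2R\sqrt{t/c}$ works. The property is preserved under sums. It plays the role of BRUCK's demipositivity [7].
- We take the existence of the iterates as given. It is guaranteed by the maximality condition (2-iv) of [11].

## 3. CONVERGENCE RESULTS

In this section Assumptions 1 and 2 are in force, $\{x^k\}$ satisfies (2.1), and $C$ denotes constants independent of $k$. Put

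$$
d^k=\nabla h(x^{k+1})-\nabla h(x^k),\qquad \pi_y(x)=\min_{s\in\Lambda(y)}\langle s,x-y\rangle\quad(y\in\mathcal D).
$$

As $\Lambda(y)$ is compact, $\pi_y$ is Lipschitz continuous, and weakly continuous on bounded sets. Inequality (2.1) reads

$$
\langle d^k,x-x^{k+1}\rangle\ge\lambda_k\big(\langle q^k,x^{k+1}-x\rangle-\delta_k\|x^{k+1}-x\|\big)\qquad\forall x\in K^k. \tag{3.1}
$$

The first two lemmas adapt Lemmas 1 and 2 of [11].

**Lemma 1.** *The set $\mathcal D$ is closed. If $v\in\mathcal D$ and $\pi_y(v)\le0$ for all $y\in\mathcal D$, then $v\in X^*$.*

*Proof.* By Assumption 2(iv), $\operatorname{dist}(y,K^k\cap D(\mathcal Q^k))\to0$ for $y\in\mathcal D$, hence for $y$ in the closure of $\mathcal D$. Assumption 2(vi) then gives $y\in\mathcal D$.

Let $u\in\mathcal D$, $q\in\mathcal Q(u)$ and $y=(u+v)/2$. Some $s\in\Lambda(y)$ satisfies $\langle s,u-v\rangle\ge0$, and monotonicity gives $\langle q,u-v\rangle\ge0$. Elements of $\mathcal N_K(u)$ satisfy the same inequality. By maximality, $0\in(\mathcal Q+\mathcal N_K)(v)$. ∎

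**Lemma 2.** *Let $z$ be a regular solution, and put*
$$b_k=\tilde\chi\, b(x^k-z),\qquad \Gamma_k=D_h(z,x^k)+\tfrac12b_k,\qquad a_k=\langle d^k,x^{k+1}-z\rangle .$$
*Then $\{x^k\}$ is bounded, $\Gamma_k$ and $D_h(z,x^k)$ converge, and*
$$\sum_k\big(\|x^{k+1}-x^k\|^2+b_k+|a_k|\big)<\infty .$$

*Proof.* The three-point identity gives

$$
a_k=D_h(z,x^{k+1})-D_h(z,x^k)+D_h(x^{k+1},x^k). \tag{3.2}
$$

For large $k$, Assumption 2(ii) and (2.3) yield

$$
\langle q^k,x^{k+1}-w^k\rangle\ge b(x^{k+1}-w^k)-C(\varphi_k+\sigma_k)(1+\|x^{k+1}-z\|^2).
$$

Moreover $\lambda_kb(x^{k+1}-w^k)\ge b_{k+1}-C\|w^k-z\|^2$, because $\lambda_k\ge2\tilde\chi$. Also

$$
\langle d^k,w^k-z\rangle\le\tfrac m4\|x^{k+1}-x^k\|^2+C\|w^k-z\|^2,\qquad m\|x^{k+1}-z\|^2\le\Gamma_{k+1}.
$$

Inserting $x=w^k$ in (3.1) and using (2.2) and (2.4), we obtain

$$
a_k+b_{k+1}\le\tfrac m4\|x^{k+1}-x^k\|^2+\gamma_k(1+\Gamma_{k+1}),\qquad \gamma_k\ge0,\quad\sum\gamma_k<\infty. \tag{3.3}
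$$

Put $e_k=D_h(x^{k+1},x^k)+\frac12(b_k+b_{k+1})$. Assumption 2(iii) gives $e_k\ge\frac m2\|x^{k+1}-x^k\|^2$. Hence (3.2) and (3.3) imply

$$
(1-\gamma_k)(1+\Gamma_{k+1})+\tfrac12e_k\le1+\Gamma_k .
$$

Therefore $\Gamma_k$ converges and $\sum e_k<\infty$. By (3.2) the series $\sum a_k$ converges. By (3.3) its positive terms are summable, so it converges absolutely. ∎

Let $\Omega\subset\mathcal D$ be the set of weak limit points of $\{x^k\}$. Since $b_k\to0$, we have $\tilde\chi b(p-z)=0$ for $p\in\Omega$. Consequently

$$
D_h(p,p')\ge m\|p-p'\|^2\qquad\forall p,p'\in\Omega. \tag{3.4}
$$

Fix a closed ball $\mathbb B$ in the closed linear span of the iterates that contains all of them. Its weak topology is compact and is induced by a metric $\rho$. By Lemma 2, $\{x^k\}_{k\in I}$ and $\{x^{k+1}\}_{k\in I}$ have the same weak limit points for every $I\subset\mathbb N$.

**Lemma 3.** *Let $z$ be a regular solution, $y\in\mathcal D$ and $\varepsilon>0$. There are $\tilde y$ with $\|\tilde y-y\|\le\varepsilon$ and a summable sequence $r_k\ge0$ such that*

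$$
\langle d^k,\tilde y-z\rangle\ge\lambda_k\big(\pi_y(x^{k+1})-\varepsilon\big)-r_k\qquad\forall k. \tag{3.5}
$$

*Proof.* Apply Assumption 2(iv) with some $\varepsilon'\le\min\{\varepsilon,1\}$. For large $k$,

$$
\langle q^k,x^{k+1}-y^k\rangle\ge\langle s^k,x^{k+1}-y^k\rangle\ge\pi_y(x^{k+1})-C\varepsilon', \tag{3.6}
$$

with $C$ independent of $\varepsilon'$. Further,

$$
\langle d^k,\tilde y-z\rangle\ge\langle d^k,y^k-x^{k+1}\rangle-|a_k|-\|d^k\|^2-\|y^k-\tilde y\|^2 .
$$

Estimate the first term by (3.1) and (3.6), the next two by Lemma 2, and the last by (2.5). Then choose $(C+1)\varepsilon'\le\varepsilon$. Finitely many initial indices are absorbed in $r_k$. ∎

**Lemma 4.** *Let $I\subset\mathbb N$ be such that no weak limit point of $\{x^k\}_{k\in I}$ solves (P). Then $\sum_{k\in I}\lambda_k^2<\infty$. If $\{\mathcal Q^k\}$ is uniformly paramonotone, then $\sum_{k\in I}\lambda_k<\infty$.*

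*Proof.* We may assume that $I$ is infinite. By Lemma 1, the weakly compact set of limit points along $I$ is covered by the sets $\{\pi_y>0\}$. Hence there are $y_1,\dots,y_N\in\mathcal D$ and $c>0$ with $\max_i\pi_{y_i}(x^{k+1})\ge2c$ for large $k\in I$. Lemma 3, applied to each $y_i$ with $\varepsilon=c$, gives
$$c\lambda_k\le C\|d^k\|+r_k$$
for these $k$, with $r_k$ summable. This proves the first claim.

For the second, take a regular solution $z$ with its elements $q^*,w^k,p^k$. By (3.1),

$$
\lambda_k\langle q^k,x^{k+1}-w^k\rangle\le|a_k|+\|d^k\|\,\|w^k-z\|+C\lambda_k\delta_k ,
$$

and the right side is summable. So it suffices to show $\liminf_{k\in I}\langle q^k,x^{k+1}-w^k\rangle>0$.

Otherwise, along a subsequence of $I$, we have $x^{k+1}\rightharpoonup v\in\mathcal D$ and $\limsup\langle q^k,x^{k+1}-w^k\rangle\le0$. Since $\langle p^k,x^{k+1}-w^k\rangle\to\langle q^*,v-z\rangle\ge0$, monotonicity forces

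$$
\langle q^*,v-z\rangle=0,\qquad\langle q^k-p^k,x^{k+1}-w^k\rangle\to0 .
$$

For $y\in\mathcal D$, apply (2.7) to the points $w^k,y^k,x^{k+1}$. This gives

$$
\langle s^k,x^{k+1}-y^k\rangle\le\langle p^k,x^{k+1}-y^k\rangle+o(1).
$$

Use (3.6), let $k\to\infty$ and then $\varepsilon'\to0$. We get
$$\pi_y(v)\le\langle q^*,v-y\rangle=\langle q^*,z-y\rangle\le0 .$$
By Lemma 1, $v\in X^*$, contrary to the choice of $I$. ∎

Lemma 4 still allows short excursions away from $X^*$. The next two lemmas serve to exclude them. The first is a crossing argument of a kind familiar from subgradient methods (cf. [1]). Only a one-sided bound on the increments is needed, and (3.5) supplies it.

**Lemma 5.** *Let $\ell_k-\ell_{k+1}\le\mu_k$ with $\mu_k\ge0$, and let $\liminf\ell_k\le0$. If $\sum_{k:\,\ell_k\ge\delta}\mu_k<\infty$ for each $\delta>0$, then $\limsup\ell_k\le0$.*

*Proof.* If $\ell_k\ge2\delta$, let $j>k$ be the first index with $\ell_j<\delta$. Then
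$$\delta<\ell_k-\ell_j\le\sum_{i\ge k,\ \ell_i\ge\delta}\mu_i ,$$
which is impossible for large $k$. ∎

The second says that, in the limit, the iterates cannot pass from another point to a solution in bounded time.

**Lemma 6.** *Let (2.6) hold and let $z$ be a regular solution. Suppose that $k_n\le l_n$, $k_n\to\infty$, $t_{l_n}-t_{k_n}\le T$ and $x^{l_n}\rightharpoonup z$. Then $x^{k_n}\rightharpoonup z$.*

*Proof.* Suppose, after passing to a subsequence, that $x^{k_n}\rightharpoonup\bar x\neq z$. The function $V=D_h(z,\cdot)$ is bounded and norm continuous on $\Omega$. By the three-point identity and (3.4),

$$
V(p')-V(p)\ge m\|p'-p\|^2+\langle\nabla h(p')-\nabla h(p),p-z\rangle\qquad\forall p,p'\in\Omega. \tag{3.7}
$$

*Step 1: a limit inequality.* Consider indices $i_n\le j_n$ with

$$
i_n\to\infty,\qquad x^{i_n}\rightharpoonup p,\qquad x^{j_n}\rightharpoonup p',\qquad t_{j_n}-t_{i_n}\to\tau<\infty. \tag{3.8}
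$$

Let $y\in\mathcal D$, and suppose that $\pi_y(x^{k+1})\ge-M$ for $i_n\le k<j_n$ and large $n$. Sum (3.5) over these $k$, let $n\to\infty$ using (2.6), and let $\varepsilon\to0$. The result is

$$
\langle\nabla h(p')-\nabla h(p),y-z\rangle\ge-M\tau. \tag{3.9}
$$

*Step 2: a uniform version.* The set $\mathcal C=\mathcal D\cap\mathbb B$ is closed, convex and bounded. It is the union over $M\in\mathbb N$ of the sets $\{y\in\mathcal C:\inf_{\mathbb B}\pi_y\ge-M\}$. By Baire's theorem, one of these sets is dense in a neighbourhood, relative to $\mathcal C$, of some $y_0\in\mathcal C$. By continuity in $y$, (3.9) holds with this $M$ for all $y$ in that neighbourhood and all sequences (3.8).

Fix $\theta\in(0,1)$ so small that $y=(1-\theta)y_0+\theta p$ lies in the neighbourhood for every $p\in\Omega$. Define the bounded function
$$W(p)=\theta V(p)+(1-\theta)\langle\nabla h(p),y_0-z\rangle,\qquad p\in\Omega .$$
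From (3.7) and (3.9) we obtain, whenever (3.8) holds,

$$
\theta m\|p'-p\|^2\le W(p')-W(p)+M\tau. \tag{3.10}
$$

*Step 3: norm compactness.* The finite sets
$$\mathcal P_n=\{(t_j-t_{k_n},x^j):k_n\le j\le l_n\}$$
lie in the compact metric space $[0,T]\times(\mathbb B,\rho)$. Along a subsequence they converge in the Hausdorff metric to a compact set $\mathcal P\subset[0,T]\times\Omega$, which contains $(0,\bar x)$.

Take any $N$ points of $\mathcal P$. Each is the limit of a sequence of points of $\mathcal P_n$. Along a further subsequence the corresponding $N$ indices appear in a fixed order. Number the $X$-components $p_1,\dots,p_N$ accordingly and add the inequalities (3.10):

$$
\theta m\sum_{i<N}\|p_{i+1}-p_i\|^2\le2\sup_\Omega|W|+MT .
$$

Hence the projection of $\mathcal P$ onto $X$ contains no infinite norm-separated set. Being closed, it is norm compact, and its weak and norm topologies coincide. In particular, $(t,p)\mapsto V(p)$ is continuous on $\mathcal P$.

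*Step 4: a maximal point.* Choose $\kappa>0$ with $\kappa T<V(\bar x)$. Let $(t,p)$ maximize $V(p)+\kappa t$ over $\mathcal P$. Then $V(p)>0$, so $p\ne z$. Choose $i_n\in[k_n,l_n]$ with $t_{i_n}-t_{k_n}\to t$ and $x^{i_n}\rightharpoonup p$.

Let $j_n$ be the first index in $[i_n,l_n]$ with $\pi_p(x^{j_n})\le-\kappa/2$, and put $j_n=l_n$ if there is none. Along a subsequence, $(t_{j_n}-t_{k_n},x^{j_n})$ converges to some $(t',p')\in\mathcal P$. Either $p'=z$ or $\pi_p(p')\le-\kappa/2$. In both cases $p'\ne p$.

Since $x^{k+1}-x^k\to0$, we have $\pi_p(x^{k+1})\ge-\kappa$ for $i_n\le k<j_n$ and large $n$. So (3.9) holds with $y=p$ and $M=\kappa$. By (3.7),

$$
V(p')+\kappa t'\ge V(p)+\kappa t+m\|p'-p\|^2 ,
$$

which contradicts maximality. ∎

**Theorem 1.** *Let Assumptions 1 and 2 and (2.2) hold, with arbitrary $\chi_k>0$.*

(i) *The sequence $\{x^k\}$ is bounded. There is a set $E\subset\mathbb N$ with $\sum_{k\in E}\chi_k^{-2}<\infty$ such that every weak limit point of $\{x^k\}_{k\notin E}$ solves (P).*

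*Suppose in addition that every solution is regular and that (2.6) holds.*

(ii) *If $\sum\chi_k^{-2}=\infty$, then $\{x^k\}_{k\notin E}$ converges weakly to a solution $z$.*

(iii) *If (G) holds, then the whole sequence converges weakly to a solution $z$.*

(iv) *If $\sum\chi_k^{-1}=\infty$ and $\{\mathcal Q^k\}$ is uniformly paramonotone, then the whole sequence converges weakly to a solution $z$.*

(v) *In each of the cases (ii)–(iv), if $h(x^k)\to h(z)$ along the weakly convergent sequence, then the whole sequence converges to $z$ in norm.*

*Proof.* (i) Let
$$I_j=\{k:\rho(x^k,\Omega\cap X^*)\ge1/j\},$$
the distance to the empty set being $+\infty$. By Lemma 4 there are $n_j$ with $\sum_{k\in I_j,\,k\ge n_j}\lambda_k^2\le2^{-j}$. Take $E=\bigcup_j\{k\in I_j:k\ge n_j\}$. This set has the required properties, because $X^*$ is weakly closed.

Under the additional hypotheses, $\Omega\cap X^*$ has at most one point, by OPIAL's argument [15] as used in [11]. Indeed, for $z,z'\in\Omega\cap X^*$, Lemma 2 shows that $\langle\nabla h(x^k),z-z'\rangle$ converges. By (2.6), $\langle\nabla h(z)-\nabla h(z'),z-z'\rangle=0$, and (3.4) gives $z=z'$.

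(ii) The complement of $E$ is infinite, so the claim follows from (i) and this uniqueness.

(iii) Condition (G) implies $\sum\chi_k^{-2}=\infty$, and only finitely many indices with $\chi_k\le\bar\chi$ belong to $E$. Let $l_n$ be the first index $l\ge n$ with $\chi_l\le\bar\chi$. Then $x^{l_n}\rightharpoonup z$ by (ii), and $t_{l_n}-t_n\le T$. Lemma 6 gives $x^n\rightharpoonup z$.

(iv) Lemma 4 with $I=\mathbb N$ shows that $\Omega\cap X^*$ is non-empty, hence equal to some $\{z\}$. Let $p\in\Omega$ and $\varepsilon>0$. Take $\tilde y$ from Lemma 3 for $y=p$, and put

$$
\ell_k=\langle\nabla h(x^k)-\nabla h(z),\tilde y-z\rangle .
$$

By (3.5), $\ell_k-\ell_{k+1}\le C\lambda_k+r_k$. By (2.6), $\ell_k\to0$ along every subsequence converging weakly to $z$. Thus $\liminf\ell_k\le0$, and for $\delta>0$ no weak limit point along $I=\{k:\ell_k\ge\delta\}$ is a solution.

Lemma 4 gives $\sum_I\lambda_k<\infty$, and Lemma 5 gives $\limsup\ell_k\le0$. Hence $\langle\nabla h(p)-\nabla h(z),\tilde y-z\rangle\le0$. Letting $\varepsilon\to0$ and using (3.4), we find $p=z$.

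(v) Along the sequence in question, $D_h(x^k,z)\to0$ and $b_k\to0$. So $x^k\to z$ and $\Gamma_k\to0$ along it. Since $\Gamma_k$ converges and $\Gamma_k\ge m\|x^k-z\|^2$, the claim follows. ∎

**Remark 1.** For bounded $\chi_k$, the set $E$ is finite and (G) holds. Parts (i), (iii) and (v) then give the three convergence statements of [11, Theorem 1]. In finite dimensions, (ii) and (v) show that $\sum\chi_k^{-2}=\infty$ suffices for the whole sequence.

## 4. SHARPNESS OF THE CONDITIONS

By an *example* we mean data satisfying Assumptions 1 and 2, (2.2) and (2.6), for which (P) has a unique solution, together with a sequence satisfying (2.1). Parts (i) and (ii) below are classical (cf. [6]).

**Theorem 2.** *Let positive numbers $\chi_k$ be given.*

(i) *If $\sum\chi_k^{-1}<\infty$, there is an example with $\mathcal Q^k=\mathcal Q$ a subdifferential in which no limit point is a solution.*

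(ii) *If $\sum\chi_k^{-2}<\infty$, there is an example in which no limit point is a solution.*

(iii) *If (G) fails, there is an example with $h=\frac12\|\cdot\|^2$ and $K^k=K=X$ in which some weak limit point is not a solution.*

(iv) *If (G) fails and $\inf\chi_k>0$, there is an example with fixed data in which some weak limit point is not a solution. In it, $\mathcal Q^k=\mathcal Q$ is bounded, linear and skew, $K^k=K$ is a ball, and $\nabla h-I$ has an arbitrarily small Lipschitz constant.*

*Proof.* For (i) and (ii) take $X=K=\mathbb C$, $h=\frac12|\cdot|^2$, $x^1=1$ and $\delta_k=0$. The operators $\mathcal Qx=x$ and $\mathcal Qx=ix$ give, respectively,
$$|x^k|=\prod_{j<k}(1+\lambda_j)^{-1},\qquad |x^k|=\prod_{j<k}(1+\lambda_j^2)^{-1/2}.$$
The second example, on $\mathbb C$ or on the unit disc, also settles (iii) and (iv) when $\sum\lambda_k<\infty$.

Assume therefore that $\sum\lambda_k=\infty$ and that (G) fails. Then there are arbitrarily late blocks of consecutive indices on which all $\lambda_k$ are arbitrarily small and their sum is arbitrarily large.

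For (iii), choose successive disjoint blocks $J_n$, $n\ge1$, with $\lambda_k\le2^{-n}$ on $J_n$. We choose them so that $J_n$ consists of two consecutive parts $J_n',J_n''$ whose sums $\tau_n',\tau_n''$ of step sizes lie in $[n,n+1]$.

Let $X$ be complex $\ell^2$, regarded as a real space, with unit vectors $e_0,e_1,\dots$, and let $\mathcal Q=iI$. Let $P_n$ be the orthogonal projection onto $\mathbb Ce_n$. Let $R_n$ be the complex-linear map with $R_ne_n=e_0$ and $R_ne_0=-e_n$ that vanishes on the other unit vectors. Put

$$
\mathcal Q^k=\begin{cases}
i(I-P_n), & k\text{ before }J_n\text{ and after all earlier blocks},\\
iI-\dfrac{\pi}{2\tau_n'}R_n, & k\in J_n',\\[2mm]
iI+\dfrac{\pi}{2\tau_n''}R_{n+1}, & k\in J_n''.
\end{cases}
$$

These operators are skew and converge pointwise to $\mathcal Q$. Assumptions 1 and 2 hold with $X^*=\{0\}$, $\tilde\chi=0$, $\mathcal B=0$ and $\varphi_k=\sigma_k=0$.

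Let $x^1=e_1$ and $x^{k+1}=\exp(-\lambda_k\mathcal Q^k)x^k$. Up to unimodular factors, this sequence rests at $e_n$ before $J_n$, moves to $e_0$ during $J_n'$, and moves to $e_{n+1}$ during $J_n''$. So it has a non-zero limit point. By Taylor's formula,

$$
\|x^{k+1}-x^k+\lambda_k\mathcal Q^kx^{k+1}\|\le\tfrac12\lambda_k^2\|(\mathcal Q^k)^2x^{k+1}\| .
$$

Hence (2.1) holds with $\delta_k=4\lambda_k$ on the blocks and $\delta_k=0$ elsewhere. Then $\delta_k\to0$ and $\sum\lambda_k\delta_k\le8\sum_n(n+1)2^{-n}<\infty$.

The remaining case of (iv) is proved in the Appendix. ∎

**Remark 2.** The examples for (iii) and (iv) use non-zero errors $\delta_k$, as (2.2) permits. We do not claim these two statements with $\delta_k\equiv0$.

## 5. PENALTY APPROXIMATIONS

If the constraint is replaced by a penalty, Assumption 2(vi) fails in general. For minimization problems the proof of Theorem 1(iv) still works, with Lemma 5 applied twice.

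Let $\Phi:X\to\mathbb R$ be convex and continuous, and let $\Psi:X\to[0,\infty]$ be convex and lower semicontinuous. Put $K=\Psi^{-1}(0)$, assume $X^*=\operatorname{argmin}_K\Phi\ne\emptyset$, and normalize $\min_K\Phi=0$. The prox-penalization method of [4] is

$$
x^{k+1}=\operatorname{argmin}\Big\{f_k(x)+\frac{\chi_k}2\|x-x^k\|^2\Big\},\qquad f_k=\Phi+\beta_k\Psi. \tag{5.1}
$$

Put $\epsilon_k=-\inf_X(\Phi+\frac12\beta_k\Psi)\ge0$.

**Theorem 3.** *If $\inf\beta_k>0$, $\sum\chi_k^{-1}=\infty$ and $\sum\epsilon_k/\chi_k<\infty$, then the sequence (5.1) converges weakly to a point of $X^*$.*

*Proof.* With $d^k=x^{k+1}-x^k$ we have

$$
\langle d^k,w-x^{k+1}\rangle\ge\lambda_k\big(f_k(x^{k+1})-f_k(w)\big)\qquad\forall w\in X. \tag{5.2}
$$

Take $w=z\in X^*$, and use (3.2) and $f_k\ge\frac12\beta_k\Psi-\epsilon_k$. It follows that $\|x^k-z\|$ converges, and that each of

$$
\|d^k\|^2,\qquad|\langle d^k,x^{k+1}-z\rangle|,\qquad\lambda_k\beta_k\Psi(x^{k+1}),\qquad\lambda_k|\Phi(x^{k+1})|
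$$

is summable. Weak lower semicontinuity of $\Phi$ and $\Psi$ now gives, for any $I\subset\mathbb N$:

(a) if no weak limit point along $I$ lies in $X^*$, then $\sum_I\lambda_k<\infty$;

(b) if no weak limit point along $I$ lies in $K$, then $\sum_I\lambda_k\beta_k<\infty$.

By (a) and Opial's argument, the set $\Omega$ of weak limit points meets $X^*$ in exactly one point $z$. For $w\in\operatorname{dom}\Psi$ put $\ell_k=\langle x^k-z,w-z\rangle$. By (5.2),

$$
\ell_k-\ell_{k+1}\le\lambda_k\big(|\Phi(w)|+\beta_k\Psi(w)\big)+r_k,\qquad r_k\ge0,\quad\sum r_k<\infty .
$$

For $w\in K$, Lemma 5 and (a) give $\langle p-z,w-z\rangle\le0$ for all $p\in\Omega$. Hence $\Omega\cap K=\{z\}$.

Now (b) applies to the sets $\{k:\ell_k\ge\delta\}$. Lemma 5 therefore gives the same inequality for every $w\in\operatorname{dom}\Psi$. Since $\Omega$ lies in the closure of $\operatorname{dom}\Psi$, we conclude $\Omega=\{z\}$. ∎

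**Remark 3.** Choose $z\in X^*$ and $p\in\mathcal N_K(z)$ with $-p/2\in\partial\Phi(z)$. Fenchel's inequality gives
$$2\epsilon_k\le\beta_k\Psi^*(p/\beta_k)-\langle p,z\rangle .$$
So the conjugate summability condition of [4] implies $\sum\epsilon_k/\chi_k<\infty$. Theorem 3 needs no lower bound on the steps, no compactness, and no restriction on the growth of $\beta_k$.

## 6. APPENDIX

We prove Theorem 2(iv) for $\sum\lambda_k=\infty$ and $\lambda_k\le\bar\lambda$. We construct a curve that moves quickly only while the steps are small. We then choose $h$ so that this curve solves $\frac d{dt}\nabla h(x)=-\mathcal Qx$, and sample it at the times $t_k$.

Fix a small rational $\varepsilon\in(0,1]$ and put $\varepsilon_n=\varepsilon/(n+1)$ for $n\ge0$. In this section the constants $C$ are independent of $\varepsilon$ and $n$.

**The operator.** Let $\nu$ be the mean of Lebesgue measure on $[1,2]$ and the unit mass at $1$. Regard $H=L^2(\nu;\mathbb C)$ as a real space, and put
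$$(Av)(\xi)=i\xi v(\xi),\qquad u(s)(\xi)=e^{-i\xi s}.$$
Then $A$ is skew and boundedly invertible, and $u'=-Au$. The function

$$
R(s)=\langle u(s),u(0)\rangle=\frac{\cos s}2+\frac{\sin2s-\sin s}{2s}
$$

satisfies $\sup_{|s|\ge s_0}R(s)<1$ for every $s_0>0$.

Let $X$ be the Hilbert sum of copies of $H$ indexed by the rationals $r\ge0$, and put $(\mathcal Qx)_r=e^{-r}Ax_r$. This operator is bounded, skew and injective. On a ball centred at $0$, a solution of (P) satisfies $\mathcal Qx=-cx$ with $c\ge0$. Hence $0$ is the only solution.

**The speed.** Put $\lambda(t)=\lambda_k$ on $[t_k,t_{k+1})$. Since (G) fails, we can choose $T_0=0$ and $T_n\ge T_{n-1}+4$ such that, for $n\ge1$,

$$
\lambda(t)\le\theta_n:=2^{-n}\varepsilon_n^4\qquad\text{whenever }|t-T_n|\le1/\theta_n. \tag{6.1}
$$

For $L\ge4$, let $b_L$ be the convolution of $\max\{0,\min\{s,L-s\}-2\}$ with a fixed smooth probability density supported in $[-1,1]$. It vanishes on $[0,1]\cup[L-1,L]$, and its first three derivatives are bounded independently of $L$. On $[0,L]$,

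$$
\min\{s,L-s\}-3\le b_L(s)\le\min\{s,L-s\}. \tag{6.2}
$$

The integral $\int_0^L\exp(\varepsilon_n^2b_L)\,ds$ is continuous in $L$, equals $4$ at $L=4$, and tends to infinity. Choose $L_n$ for which it equals $T_{n+1}-T_n$. Put $S_0=0$ and $S_{n+1}=S_n+L_n$, and define

$$
a(s)=\varepsilon_n^2\,b_{L_n}(s-S_n)\ \text{ on }[S_n,S_{n+1}],\qquad a(s)=0\ \text{ for }s<0,\qquad\omega=e^{-a}.
$$

Let $s(t)$ solve $\dot s=\omega(s)$, $s(0)=0$. Then $s(T_n)=S_n$.

Suppose that $s(t)\in[S_n,S_{n+1}]$ has distance $d$ from the nearer endpoint. By (6.2), the travel time between $s(t)$ and that endpoint is at most $(e^{\varepsilon_n^2d}-1)/\varepsilon_n^2$, and $\omega(s(t))\le e^{3-\varepsilon_n^2d}$. Therefore

$$
\omega(s(t))\le\frac{e^3}{1+\varepsilon_n^2\min\{t-T_n,\,T_{n+1}-t\}}\qquad\text{on }[T_n,T_{n+1}].
$$

As $\varepsilon_n$ decreases, it follows that

$$
\int_0^\infty\lambda(t)\,\omega(s(t))^2\,dt\le e^6\sum_{n\ge0}\int_0^\infty\frac{\lambda(t)\,dt}{(1+\varepsilon_n^2|t-T_n|)^2}<\infty. \tag{6.3}
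$$

Indeed, the integral for $n=0$ is finite. For $n\ge1$, (6.1) bounds the $n$-th integral by $2\theta_n\varepsilon_n^{-2}+2\bar\lambda\theta_n\varepsilon_n^{-4}\le2(1+\bar\lambda)2^{-n}$.

**The curves.** Fix a smooth $\phi\ge0$ with compact support in $(-1,1)$ and $\sum_{j\in\mathbb Z}\phi(\cdot-j)^2=1$. On $[S_n,S_{n+1}]$ put

$$
\alpha_{j\varepsilon_n}(s)=\phi\big(a(s)/\varepsilon_n-j\big)\quad(j=0,1,\dots),\qquad\alpha_r(s)=0\ \text{ for all other }r .
$$

Near each $S_n$ we have $\alpha_0=1$ and all other $\alpha_r=0$. So these definitions join smoothly, and we extend them constantly to $s<0$. For $s\in[S_n,S_{n+1}]$ at most two indices $r$ contribute, and they satisfy $|r-a(s)|<\varepsilon_n$. The first three derivatives of $\alpha_r$ are bounded there by $C\varepsilon_n$.

Define $\eta(s)_r=\alpha_r(s)u(s)$. Then $\|\eta\|=1$, $\|\eta'\|\ge1$, the first three derivatives of $\eta$ are bounded by $C$, and

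$$
\langle\eta(s),\eta(s')\rangle\le\max\{0,R(s-s')\}. \tag{6.4}
$$

Define a second curve $\gamma$ by

$$
\gamma(s)_r=e^{r-a(s)}\big(\alpha_r(s)u(s)-\alpha_r'(s)A^{-1}u(s)\big).
$$

Direct substitution gives

$$
\mathcal Q\gamma=-\omega\eta'. \tag{6.5}
$$

The difference $g=\gamma-\eta$ vanishes for $s<0$, and

$$
\|g\|+\|g'\|+\|g''\|\le C\varepsilon_n\ \text{ on }[S_n,S_{n+1}],\qquad\langle g,\eta'\rangle=0. \tag{6.6}
$$

The last identity follows from (6.5), the skewness of $\mathcal Q$ and $\|\eta\|=1$.

**The regularizing functional.** For $\zeta\in X$ let $\mu(\zeta)=\sup_s\langle\zeta,\eta(s)\rangle$. For $0<\varrho<1/4$ consider the open set
$$U=\{\zeta:\|\zeta\|<1+3\varrho,\ \mu(\zeta)>1-3\varrho\}.$$
If $\zeta\in U$ and $\langle\zeta,\eta(s)\rangle>1-3\varrho$, then $\|\zeta-\eta(s)\|^2\le21\varrho$. By (6.4), the interval spanned by all such $s$ has a length tending to $0$ with $\varrho$, uniformly in $\zeta$. Fix $\varrho$, independently of $\varepsilon$, so small that on this interval

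$$
\langle\zeta,\eta''(s)\rangle=\langle\zeta-\eta(s),\eta''(s)\rangle-\|\eta'(s)\|^2\le-\tfrac12 .
$$

The supremum $\mu(\zeta)$ is then attained at a unique point $\hat s(\zeta)$. By the implicit function theorem, $\hat s$ and $\mu$ are smooth on $U$, with

$$
\nabla\mu=\eta(\hat s),\qquad\nabla\hat s=-\frac{\eta'(\hat s)}{\langle\zeta,\eta''(\hat s)\rangle}.
$$

Their first and second derivatives are bounded by $C$.

Take a smooth $\psi$ equal to $1$ on $(-\infty,\varrho]$ and to $0$ on $[2\varrho,\infty)$. Put

$$
F(\zeta)=\psi(\|\zeta\|-1)\,\psi(1-\mu(\zeta))\,\langle g(\hat s),\zeta-\eta(\hat s)\rangle\ \text{ on }U,\qquad F=0\ \text{ elsewhere}.
$$

Then $F\in C^2(X)$ and $\|\nabla F\|+\|\nabla^2F\|\le C\varepsilon$. For $\zeta\in U$ with $\|\zeta\|\le1+\varrho$, (6.6) gives

$$
\nabla F(\zeta)=\psi(1-\mu)\big[g+\langle g',\zeta-\eta\rangle\nabla\hat s\big]-\psi'(1-\mu)\langle g,\zeta-\eta\rangle\,\eta, \tag{6.7}
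$$

with all curves evaluated at $\hat s(\zeta)$. In particular, $\nabla F(\eta(s))=g(s)$.

We claim that $\zeta_j\rightharpoonup\zeta$ and $\|\zeta_j\|\le1+\varrho$ imply $\nabla F(\zeta_j)\to\nabla F(\zeta)$. Note that $\langle\zeta_j,\eta(\cdot)\rangle\to\langle\zeta,\eta(\cdot)\rangle$ locally uniformly.

- If $\mu(\zeta)>1-3\varrho$, then $\langle\zeta_j,\eta(\hat s(\zeta))\rangle>1-3\varrho$ for large $j$. So $\hat s(\zeta_j)$ is bounded, and by uniqueness of the maximizer it tends to $\hat s(\zeta)$. Formula (6.7) gives the claim.
- If $\mu(\zeta)\le1-3\varrho$, then $\nabla F(\zeta)=0$. Only indices with $\mu(\zeta_j)\ge1-2\varrho$ can have $\nabla F(\zeta_j)\neq0$, and along them $|\hat s(\zeta_j)|\to\infty$. Now (6.6), (6.7) and $\varepsilon_n\to0$ give the claim.

Choose $\varepsilon$ with $C\varepsilon\le\varrho/2$, and let $h$ be the Fenchel conjugate of $\frac12\|\cdot\|^2+F$. Then $h$ is strongly convex, and
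$$\nabla h=(I+\nabla F)^{-1},\qquad\nabla h(\gamma(s))=\eta(s).$$
The map $\nabla h-I=-\nabla F\circ\nabla h$ has Lipschitz constant $O(\varepsilon)$.

Let $K$ be the closed ball of radius $1+\varrho/2$ centred at $0$. It contains the curve $\gamma$, and $\|\nabla h\|\le1+\varrho$ on $K$. If $v_j\rightharpoonup v$ in $K$, then by the claim every weak limit point $\zeta$ of $\nabla h(v_j)$ satisfies $\zeta+\nabla F(\zeta)=v$. This proves (2.6). Assumptions 1 and 2 hold with $\mathcal Q^k=\mathcal Q$, $K^k=K$, $\tilde\chi=0$, $\mathcal B=0$ and $\varphi_k=\sigma_k=0$.

**The iterates.** Put $s_k=s(t_k)$ and $x^k=\gamma(s_k)$. Then (2.1) holds with

$$
\delta_k=\big\|\mathcal Qx^{k+1}+\chi_k\big(\eta(s_{k+1})-\eta(s_k)\big)\big\| .
$$

By (6.5), $\delta_k$ is the distance between the mean of $(\omega\eta')(s(t))$ over $[t_k,t_{k+1}]$ and its value at $t_{k+1}$. Since $\|(\omega\eta')'\|\le C\omega$,

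$$
\delta_k\le C\int_{s_k}^{s_{k+1}}\omega\,ds=C\int_{t_k}^{t_{k+1}}\omega(s(t))^2\,dt\le C\lambda_k .
$$

Hence $\sum\lambda_k\delta_k<\infty$ by (6.3), and $\delta_k^2\le C\lambda_k\delta_k\to0$. So (2.2) holds.

Finally, for $n\ge1$ take $k$ with $t_k\le T_n<t_{k+1}$. By (6.1), $|s_k-S_n|<1$, so the component of $x^k$ with index $r=0$ is $u(s_k)$. Its value at the atom $\xi=1$ has modulus one. This evaluation is a bounded linear map $X\to\mathbb C$. Therefore every weak limit point of these iterates differs from the unique solution $0$. ∎
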